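# Translation Synchronization with Biased Outliers below the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $n$ real coordinates from all their pairwise differences, when each measurement is accurate to within $\sigma$ with probability $p$ and otherwise carries a large, biased error. Huang, Liang, Bajaj and Huang guarantee error $O(\sigma)$ for their truncated least squares method, TranSync, when $p\gtrsim1/\sqrt{\log n}$. We show that with a different start and threshold schedule, the same iteration succeeds for $p\gtrsim(\log n/n)^{3/4}$, for a broad class of outlier laws and without sample splitting. In their uniform noise model, $p\gtrsim\log^2n/n$ suffices. For that model we also give a polynomial-time estimator with error $O(\sigma)$ at $p\ge(1+\varepsilon)\log n/n$, which is sharp when $\sigma=o(1/n)$. Finally, we raise the adversarial tolerance of TranSync from $1/6$ to the optimal $1/4$.

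## 1 Introduction

Translation synchronization asks for a vector $x^{gt}\in\mathbb R^n$, up to a common shift, given one measurement

$$t_e=x_i^{gt}-x_j^{gt}+\eta_e$$

on each oriented edge $e=(i,j)$ of a graph. The usual convex approach is

$$\min_x\ \sum_{e=(i,j)}|t_e-x_i+x_j|,\tag{1}$$

which can fail when most errors have the same sign. Huang et al. [7] proposed TranSync, which alternates between solving least squares and discarding edges with large residuals.

Our random model uses the complete graph with any fixed orientation. Independently, each edge is an *inlier* with probability $p$ and an *outlier* otherwise. Inlier errors follow a mean-zero law on $[-\sigma,\sigma]$, where $\sigma\le1$. Outlier errors follow a fixed law $Q$. Both $p$ and $\sigma$ may depend on $n$. We consider two cases.

- $Q$ is **admissible** if it is sub-Gaussian and has a positive Lipschitz density near $0$. Its mean is arbitrary.
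- In the **uniform model**, $Q=U[-a,b]$ with $a,b>0$ and $\sigma\le\min(a,b)$. Taking inlier law $U[-\sigma,\sigma]$ gives the model of [7].

The table lists conditions under which every coordinate is recovered to within $O(\sigma)$. We focus on $p\le1/2$; Remark 3.1 covers larger $p$.

| Result | Outlier law | Sufficient $p$ | Sample splitting |
|---|---|---|---|
| [7], Theorem 3.2 | uniform | $C/\sqrt{\log n}$ | no |
| [7], sketched in a remark | uniform | $C\log^2n/\sqrt n$ | yes |
| Theorem 3.2(a), TranSync | admissible | $C(\log n/n)^{3/4}$ | no |
| Theorem 3.2(b), TranSync | uniform | $C\log^2n/n$ | no |
| Theorem 3.3, three-step estimator | uniform | $(1+\varepsilon)\log n/n$ | yes |

The main obstacle for TranSync is that every iterate depends discontinuously on the data that the next step will reuse. Huang et al. identify this dependence and leave a sharper analysis open. Lemma 3.1 shows that, when the acceptance windows are nested, reuse costs only a constant factor in the relevant concentration bound.

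### 1.1 Related Work

The closest work is [7], from which we take the iteration, the noise models and the adversarial lower bound.

Spectral methods for scores were analyzed by d'Aspremont et al. [3] and by Zhong and Ling [16]. On the complete graph, the entrywise bound of [16] needs $p\gtrsim\sqrt{\log n/n}$. For rotations with noiseless inliers, there are exact recovery guarantees for cycle-based methods [9, 10] and subgradient methods [11]. The exponent in [10] approaches $p\approx n^{-3/7}$ for long cycles. Chen et al. [2] study information limits over finite alphabets. In these outlier models a corrupted measurement is replaced by pure noise. Here, as in [7], the noise is added to the true difference, and our rates rely on this.

For regression with oblivious additive outliers, $N$ samples and $d$ unknowns, d'Orsi et al. [5] need $N\gtrsim d/p^2$. With our dimensions this scale is again $p\approx n^{-1/2}$. Diakonikolas et al. [4] give computational lower bounds for Gaussian designs with worst-case contamination laws, a setting different from ours. For adversarial corruption, Maunu and Lerman [12] reach the fraction $1/4$ over $SO(2)$ with another algorithm. Our deterministic contribution is only that TranSync attains this fraction too.

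Several ingredients have precedents. Conditioning on data-dependent boxes goes back to Tukey's statistically equivalent blocks [14]. Transferring a tail bound from an independent copy through a density ratio is the max-information argument of Dwork et al. [6]. The advantage of Chebyshev regression under uniform noise is studied by Yi and Neykov [15]. Our entrywise bound for it uses a first-passage argument in the style of Janson [8]. Completing an almost exact estimate by voting on held-out edges follows Abbe et al. [1].

### 1.2 Notation

The ground truth and all estimates are centered to have sum zero. For $e=(i,j)$ let $\mathbf b_e=\mathbf e_i-\mathbf e_j$. The matrix $B$ has columns $\mathbf b_e$, and $\nabla x=B^Tx$. For an edge set $F$, the matrix $B_F$ has the columns outside $F$ set to zero, and $L_F=B_FB_F^T$. The matrix $T$ has columns $\mathbf a_e=(\mathbf b_e,n^{-1/2})\in\mathbb R^{n+1}$. Put $J=I-\mathbf 1\mathbf 1^T/n$.

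We write $X^+$ for the pseudoinverse and $\|X\|_q$ for the $\ell_q\to\ell_q$ operator norm. "W.h.p." means with probability $1-o(1)$. In probabilistic statements $n$ is sufficiently large, and unnumbered constants $c,C>0$ may change from line to line. They never depend on $n$, $p$ or $\sigma$.

Besides the scalar Chernoff, Hoeffding and Bernstein inequalities, we use the following results. In the first two, the $X_l$ are independent symmetric matrices of dimension $D$ with $\|X_l\|_2\le R$.

- **Matrix Chernoff [13].** If $X_l\succeq0$ and $\mathbb E\sum X_l\succeq\mu I$, then $\sum X_l\succeq\mu I/2$ with probability at least $1-De^{-\mu/(8R)}$.
- **Matrix Bernstein [13].** If $\mathbb EX_l=0$ and $\|\sum\mathbb EX_l^2\|_2\le v$, then $\Pr(\|\sum X_l\|_2\ge u)\le2De^{-u^2/(2v+2Ru/3)}$.
- **Riesz–Thorin.** For $q\ge2$, $\|X\|_q\le\|X\|_2^{2/q}\|X\|_\infty^{1-2/q}$. In particular, $\|X\|_q\le\|X\|_\infty$ for symmetric $X$.

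## 2 Algorithm

One step of TranSync is

$$G_k=\{e:|t_e-(\nabla x^{(k)})_e|<\delta_k\},\qquad x^{(k+1)}=L_{G_k}^+B_{G_k}t.\tag{2}$$

We leave this step unchanged. Ordinary least squares can inherit the bias of the outliers, so we fit an intercept when computing the start:

$$(x^{(0)},\hat\mu)\in\operatorname*{argmin}_{x,\mu}\ \|t-\nabla x-\mu\mathbf 1\|_s.\tag{3}$$

The choice $s=2$ gives the *least squares start*. The choice $s=\infty$, a linear program, gives the *Chebyshev start*.

> **Algorithm 1.** Input: $s$, $\sigma$ and thresholds $\delta_0>\delta_1>\cdots$.
>
> 1. Compute $x^{(0)}$ from (3).
> 2. Apply (2) for $k=0,1,\dots$ while $\delta_k\ge2\sigma$.
> 3. Output the last iterate.

**Proposition 2.1.**

*(a) For admissible $Q$, the least squares start satisfies $\|x^{(0)}-x^{gt}\|_\infty\le C\sqrt{\log n/n}$ w.h.p.*

*(b) In the uniform model with $p\le1/2$, fix $\alpha\in(0,1]$ and $\gamma\in(0,1/20]$. Compute the Chebyshev start from a set $E_1$ containing each edge independently with probability $\alpha$. W.h.p., $\|x^{(0)}-x^{gt}\|_\infty\le C\log n/n$, and at least $(1-2\gamma)n$ entries of $x^{(0)}-x^{gt}$ lie in one interval of length $C/n$. Here $C$ depends on $\alpha,\gamma,a+b$.*

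*Proof.* See Appendix A.

## 3 Analysis of TranSync

Section 3.1 treats adversarial errors and Section 3.2 treats random ones. Subtracting $\nabla x^{gt}$ from the data subtracts $x^{gt}$ from every iterate, provided the truncated graphs are connected. We prove connectivity along the way, so all upper-bound proofs take $x^{gt}=0$ and $t=\eta$.

### 3.1 Deterministic Exact Recovery Condition

Let $G$ be any connected graph. Good edges have $|\eta_e|\le\sigma$, and bad edges have arbitrary errors. Define

$$h=\|L_G^+B_{\rm bad}\|_\infty,\qquad\omega=\|L_G^+B_{\rm good}\,\eta\|_\infty.$$

**Theorem 3.1.** *Suppose $4h<c<1$, $\delta_k=c^k\delta_0$ and $\delta_0>2\|x^{(0)}-x^{gt}\|_\infty+\sigma$. For every $k$ with $\delta_k>(\sigma+2\omega)/(c-4h)$, the graph $G_k$ in (2) is connected and*

$$\|x^{(k+1)}-x^{gt}\|_\infty\le\omega+2h\delta_k.$$

*Proof.* See Appendix B.

Theorem 3.1 of [7] requires an upper bound on $h$ to be below $1/6$. Here $h<1/4$ is enough. On a clique, $\omega\le\sigma$ and $h=d_{\rm bad}/n$, where $d_{\rm bad}$ is the maximum bad degree.

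The example of [7] shows that $1/4$ cannot be raised. For $n$ divisible by four, split the nodes into equal halves, and shift the measurements on an $(n/4)$-regular subgraph of the cut by a common amount. That subgraph and its complement in the cut are equally valid explanations of the corruption.

### 3.2 Biased Random Noisy Model

We say that Algorithm 1 *succeeds* if every truncated graph it uses is connected and every iterate satisfies

$$\|x^{(k)}-x^{gt}\|_\infty\le\delta_k/8.$$

The output then has error at most $\sigma/4$. If $\sigma=0$, the iterates equal $x^{gt}$ from some step on, because eventually only inliers are retained.

**Theorem 3.2.** *Let $p\le1/2$. There are constants $C_1,C_2,\kappa>0$, depending only on $Q$, such that Algorithm 1 succeeds w.h.p. in each of the following cases.*

*(a) $Q$ is admissible, the start is least squares, and*

$$p\ge C_2\Big(\frac{\log n}{n}\Big)^{3/4},\qquad\delta_0=C_1\sqrt{\frac{\log n}{n}},\qquad\delta_{k+1}=\delta_k-\kappa\min(p,\delta_k).$$

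*(b) The model is uniform, the start is Chebyshev, and*

$$p\ge C_2\frac{\log^2n}{n},\qquad\delta_0=C_1\frac{\log n}{n},\qquad\delta_{k+1}=\delta_k/2.$$

*Proof.* See Appendix C.3.

For $\sigma>0$, the two schedules take $O(n^{1/4}+\log(1/\sigma))$ and $O(\log(1/\sigma))$ steps.

At the smallest $p$ in part (a), only about an $n^{-1/4}$ fraction of the first truncated graph consists of inliers. The proof therefore needs cancellation in the outlier contribution

$$R^{(k)}=\sum_{e\in G_k\text{ outlier}}\mathbf b_e\big(t_e-(\nabla x^{(k)})_e\big).$$

We establish this under the following assumption, for a fixed $M\ge1$.

**Assumption (A).** We have $p\le1/2$, and the thresholds are deterministic and decreasing. The start is a Borel function of $Tt$. On $[-2\delta_0,2\delta_0]$, the law $Q$ has a $\Lambda$-Lipschitz density $f$ with $1/M\le f\le M$ and $\Lambda^2n\delta_0^3\le1$.

With $x^{gt}=0$, let the *window* $W_e^k$ be the open interval with center $(\nabla x^{(k)})_e$ and radius $\delta_k$. A run is *regular up to $k$* if

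$$W_e^0\supseteq\dots\supseteq W_e^k\ \text{ for all }e,\qquad\|\nabla x^{(k)}\|_\infty\le\delta_k/4.$$

**Lemma 3.1.** *Assume (A) and $x^{gt}=0$. There is $C=C(M)$ such that, for every $k$ with $n\delta_k\ge n^{1/5}$,*

$$\Pr\Big(\text{the run is regular up to }k\ \text{ and }\ \|R^{(k)}\|_\infty>C\delta_k\sqrt{n\delta_k\log n}\Big)\le n^{-5}.$$

*Proof.* See Appendix C.1.

This is the bound one would get from fresh data. The reason is that a regular run sees the values of the surviving edges only through their image under $T$. The contribution of one node's edges to that image can be reproduced by a small change in other surviving edges. This change costs only a polynomial factor in probability, however many steps have been taken.

**Proposition 3.1.** *Assume (A), and let $\delta_{k+1}=\delta_k-\min(p,\delta_k)/(4M)$. There is $C=C(M)$ such that, if*

$$p\ge n^{-3/4}\qquad\text{and}\qquad np^2\ge C\delta_0\log n,$$

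*then w.h.p. the inequality $\|x^{(0)}-x^{gt}\|_\infty\le\delta_0/C$ implies success.*

*Proof.* See Appendix C.2.

**Remark 3.1.** Proposition 2.1(a) and Lemma C.3 below do not need $p\le1/2$. Together they show that the least squares start with halving thresholds succeeds for $C\log^{3/2}n/\sqrt n\le p\le1$. Thus the entire range of $p$ in [7] is covered.

**Reaching the sharp threshold.** In the uniform model, splitting the edges into three sets removes the last logarithm. Fix $\varepsilon\in(0,1]$ and put $\alpha=\varepsilon/10$. The constants $c_3,C_3$ below depend on $\varepsilon$ and $a+b$. We write $t_{ji}=-t_{ij}$.

> **Algorithm 2.** Assign edges independently to $E_1,E_2,E_3$ with probabilities $\alpha,\alpha,1-2\alpha$.
>
> 1. Compute the Chebyshev start $x^{(0)}$ on $E_1$. If $\sigma>c_3\log n/n$, output it.
> 2. If $\sigma\ge1/n$, set $x^{(1)}=x^{(0)}$. Otherwise let $x^{(1)}$ solve (1) on the edges of $E_2$ with $|t_e-(\nabla x^{(0)})_e|<\sqrt{\log n}/n$.
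> 3. Node $i$ receives the vote $x_j^{(1)}+t_{ij}$ from each neighbor $j$ in $E_3$. Let $\hat x_i$ be the midpoint of a closed interval of length $C_3\sigma$ containing the most votes. Center $\hat x$ and output it.

**Theorem 3.3.** *Consider the uniform model.*

*(a) If $(1+\varepsilon)\log n/n\le p\le1/2$, then w.h.p. the output of Algorithm 2 satisfies $\|\hat x-x^{gt}\|_\infty\le C\sigma$, where $C=C(\varepsilon,a+b)$.*

*(b) Suppose $p\le(1-\varepsilon)\log n/n$. Draw the true coordinates independently from $U[0,a+b]$ and center them. For every estimator and every $r_n=o(1/n)$, we have $\Pr(\|\hat x-x^{gt}\|_\infty\le r_n)\to0$.*

*Proof.* See Appendix C.4.

Hence $\log n/n$ is the sharp threshold for error $O(\sigma)$ whenever $\sigma=o(1/n)$. This includes exact recovery at $\sigma=0$.

## 4 Conclusions and Future Work

With a debiased start and suitable thresholds, TranSync tolerates inlier probabilities polynomially below $n^{-1/2}$ while reusing all its data. In the uniform model of [7], a three-step estimator reaches the information limit, including its constant.

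We do not prove that the exponent $3/4$ is optimal for smooth outlier laws. We also make no claim for the original start and schedule of [7] at these rates. The schedule in Theorem 3.2(a) uses $p$, and an adaptive choice would be useful. Extending Lemma 3.1 to sparse observation graphs and to rotations remains open.

## References

[1] E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.

[2] Y. Chen, C. Suh, A. Goldsmith. Information recovery from pairwise measurements. arXiv:1504.01369.

[3] A. d'Aspremont, M. Cucuringu, H. Tyagi. Ranking and synchronization from pairwise measurements via SVD. arXiv:1906.02746.

[4] I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

[5] T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.

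[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.

[7] X. Huang, Z. Liang, C. Bajaj, Q. Huang. Translation synchronization via truncated least squares. *NIPS*, 2017.

[8] S. Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combin. Probab. Comput.*, 1999.

[9] G. Lerman, Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.

[10] S. Li, Y. Shi, G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. arXiv:2407.04260.

[11] H. Liu, X. Li, A. M.-C. So. ReSync: Riemannian subgradient-based robust rotation synchronization. arXiv:2305.15136.

[12] T. Maunu, G. Lerman. Depth descent synchronization in SO(D). arXiv:2002.05299.

[13] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

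[14] J. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions. *Ann. Math. Statist.*, 1947.

[15] Y. Yi, M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.

[16] Z. S. Zhong, S. Ling. Improved theoretical guarantee for rank aggregation via spectral method. arXiv:2309.03808.

## A Proof of Proposition 2.1

**Lemma A.1.** *Let $V$ be a set of $n$ or $n-1$ nodes, and let $U_V=\{(x,m):\operatorname{supp}x\subseteq V,\ \mathbf 1^Tx=0\}$. Then $\sum_{e\subseteq V}\mathbf a_e\mathbf a_e^T\succeq cnI$ on $U_V$.*

*Proof.* On the edges inside $V$, put $v=\nabla x+\mu\mathbf 1$ with $\mu=m/\sqrt n$. The quadratic form equals $\|v\|_2^2$.

The signed sum of $v$ around any triangle is $\pm\mu$ or $\pm3\mu$, so its three squared entries sum to at least $\mu^2/3$. Averaging over triangles gives $\|\mu\mathbf 1\|_2\le3\|v\|_2$. Hence $\sqrt{|V|}\,\|x\|_2=\|\nabla x\|_2\le4\|v\|_2$. Since $\|\mu\mathbf 1\|_2^2=\binom{|V|}2m^2/n$, the claim follows. ∎

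**Part (a).** The intercept absorbs $\mathbb E\eta$, so $x^{(0)}$ consists of the first $n$ entries of $(TT^T)^+T(\eta-\mathbb E\eta)$. By Lemma A.1, each entry is a linear form whose squared coefficients sum to at most $C/n$. The errors are independent and uniformly sub-Gaussian. A union bound proves the claim.

**Part (b).** Rescale so that $a+b=1$. The point $(0,(b-a)/2)$ has objective at most $1/2$. Therefore any minimizer $(x,(b-a)/2+\Delta)$ satisfies

$$\eta_e-b\le(\nabla x)_e+\Delta\le\eta_e+a\qquad(e\in E_1).\tag{4}$$

For $e=(i,j)\in E_1$, define the slacks $s_{ij}=\eta_e+a$ and $s_{ji}=b-\eta_e$. Set the slacks of other edges to $\infty$. Then

$$x_i-x_j\le s_{ij}+|\Delta|.\tag{5}$$

Slacks on distinct edges are independent, and $\Pr(s_{ij}\le u)\ge\alpha u/2$ for $u\le1$.

Take $\tau=C/n$ with $C$ large. A union bound over at most $4^n$ choices of sets shows that w.h.p.:

- any two disjoint sets $S,S'$ of size at least $\gamma n$ have $s_{ij}\le\tau$ for some $i\in S$, $j\in S'$;
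- any set of at least $n/4$ nodes spans an edge of $E_1$ with $\eta_e+a\le\tau$ and one with $b-\eta_e\le\tau$.

Apply the first property and (5) to the $\lceil\gamma n\rceil$ largest and smallest entries of $x$. It follows that a *core* of at least $(1-2\gamma)n$ entries lies in an interval of length $\tau+|\Delta|$. One half of this interval contains at least $n/4$ entries. The second property and (4) then give $|\Delta|\le\tau+(\tau+|\Delta|)/2$. Thus $|\Delta|\le3\tau$, and the core has width at most $4\tau$.

To control every node, fix $i$ and choose $\ell$ with $n/8<2^\ell\le n/4$. Starting from $V_0=\{i\}$, build disjoint layers with $|V_l|=2^l$. Give each unvisited node $j$ the score $\min_{u\in V_l}\min(s_{uj},1)$. Let $V_{l+1}$ consist of the $2^{l+1}$ lowest scorers, and let $\tau_l$ be their largest score.

Each layer examines new edges. Given the past, the scores are independent and stochastically dominated by exponentials of rate $\alpha2^{l-1}$. At least $n/2$ nodes always remain unvisited. By the spacings of exponential order statistics, $\tau_l$ is dominated by $8/(\alpha n)$ times an average of standard exponentials. Jensen's inequality gives

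$$\mathbb E[e^{\alpha n\tau_l/16}\mid\text{past}]\le2.$$

By Markov's inequality, $\sum_l\tau_l\le C\log n/n<1$ with probability at least $1-n^{-5}$. Every node of $V_\ell$ is then reached from $i$ by $\ell$ edges of total slack at most $C\log n/n$.

Since $|V_\ell|>2\gamma n$, this layer meets the core. Summing (5) along the path shows that $x_i$ exceeds a core entry by at most $C\log n/n+3\tau\ell$. Reversing the slacks gives the matching lower bound. A union bound over $i$ and centering finish the proof. ∎

## B Proof of Theorem 3.1

**Lemma B.1.** *If $h\le1/4$, $\delta_k>2\omega$ and $\delta_k>2\|x^{(k)}\|_\infty+\sigma$, then $G_k$ is connected and $\|x^{(k+1)}\|_\infty\le\omega+2h\delta_k$.*

*Proof.* All good edges are retained, and every retained edge has $|\eta_e|<2\delta_k$. Let $x$ be any centered least squares solution on $G_k$. Define $\tilde\eta=\eta$ on retained edges and $\tilde\eta=\nabla x$ on discarded edges. The normal equations give $L_Gx=B_G\tilde\eta$. Therefore

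$$\|x\|_\infty\le\omega+2h\max(\delta_k,\|x\|_\infty).$$

If $\|x\|_\infty>\delta_k$, this gives $\|x\|_\infty\le2\omega<\delta_k$, a contradiction. So the stated bound holds. A disconnected $G_k$ would have an unbounded set of centered solutions, so $G_k$ is connected. ∎

For $\delta_k>(\sigma+2\omega)/(c-4h)$ we have $\delta_k>2\omega$, and the lemma gives

$$2\|x^{(k+1)}\|_\infty+\sigma\le2\omega+4h\delta_k+\sigma<\delta_{k+1}.$$

The theorem follows by induction. ∎

## C Analysis of the Randomized Case

### C.1 Proof of Lemma 3.1

Write $x^{(0)}=\phi(T\eta)$. For edge vectors $u,z$, define an auxiliary run $y(u,z)$ by

$$y^0=\phi(T(u+z)),\qquad F_l=\{e:|u_e-(\nabla y^l)_e|<\delta_l\},\qquad y^{l+1}=L_{F_l}^+(B_{F_l}u+Bz).$$

Its windows and regularity are defined as before. The actual run is $y(\eta,0)$.

**Lemma C.1.** *Suppose $y(u,z)$ is regular up to $k$. Let $v$ be such that both $u_e$ and $u_e+v_e$ belong to $W_e^k$ whenever $v_e\ne0$. Then $y(u+v,z-v)$ and $y(u,z)$ agree up to step $k$.*

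*Proof.* The starts agree. Suppose the runs agree at step $l<k$. Every changed entry lies in $W_e^k\subseteq W_e^l$ before and after the change. So both runs use the same $F_l$, and this set contains the support of $v$. Hence $B_{F_l}(u+v)+B(z-v)=B_{F_l}u+Bz$. ∎

Let $g$ be the probability density proportional to $(1-u^2)^{150}$ on $[-1,1]$.

**Lemma C.2.** *For $|s|\le1/4$ and $I_s=\{u:|u|<1-2|s|\}$,*

$$\int_{I_s^c}g\le C|s|^{151},\qquad\int_{I_s}\frac{g(u)^2}{g(u+s)}\,du\le1+Cs^2.$$

*Proof.* The first bound follows from $g(u)\le C(1-|u|)^{150}$. Write $g_s(u)=g(u+s)$. On $I_s$ we have $g_s\ge c(1-|u|)^{150}$ and $|g-g_s|\le C|s|(1-|u|)^{149}$. Thus $(g-g_s)^2/g_s\le Cs^2$. Now integrate

$$g^2/g_s=(g-g_s)^2/g_s+2g-g_s$$

over $I_s$, using $\int_{I_s}g_s\ge1-C|s|^{151}$. ∎

Put $\delta=\delta_k$ and $\Gamma=\delta\sqrt{n\delta\log n}$. Assumption (A) gives

$$\Lambda n\delta^3\le\delta\sqrt{n\delta}\le\Gamma.\tag{6}$$

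In a regular run,

$$[-\delta/2,\delta/2]\subset W_e^k\subset(-2\delta,2\delta).\tag{7}$$

Except with probability $ne^{-cn\delta}$, every node has an incident outlier edge with $|\eta_e|<\delta/2$. Fix a node $i$ and an incident edge $e_0$, and condition on $e_0$ being such an edge. It suffices to bound by $n^{-8}$ the conditional probability that the run is regular and $|R_i^{(k)}|>C\Gamma$. A union bound over $(i,e_0)$ then proves the lemma.

**Step 1: isolate some smooth randomness.** Let $g^\delta(u)=(2/\delta)g(2u/\delta)$ and $\rho=\delta/(4M\|g\|_\infty)$. Then $\rho g^\delta\le(1-p)f$ on the support of $g^\delta$. So each edge not incident to $i$ can be generated as follows. With probability $\rho$, it is a marked outlier with density $g^\delta$. Otherwise it is drawn from the remaining part of its law.

Let $H$ be the set of marked edges and $H'=H\cup\{e_0\}$. Let $U$ be the space in Lemma A.1 for the nodes other than $i$. That lemma and matrix Chernoff give, except with probability $ne^{-cn\delta}$,

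$$A_H:=\sum_{e\in H}\mathbf a_e\mathbf a_e^T\succeq cn\delta I\quad\text{on }U.\tag{8}$$

Let $S$ be the set of outlier edges at $i$ other than $e_0$. Condition on an $H$ satisfying (8), on $S$, and on all errors outside $H'\cup S$. The remaining errors are independent. They have law $Q$ on $S$, density $g^\delta$ on $H$, and density at most $M^2/\delta$ on $e_0$.

Write $\eta=\eta^\circ+\xi$, where $\xi$ is the restriction of $\eta$ to $H'$, extended by zero. Now $\eta^\circ$ is a function of $\eta_S$ alone.

**Step 2: reproduce the contribution of $S$ on $H'$.** Define $w_e=\eta_e\mathbf 1\{|\eta_e|<2\delta\}$ on $S$, and $w_e=0$ elsewhere. Call $\eta_S$ *typical* if

$$\#\{e\in S:|\eta_e|<2\delta\}\le8Mn\delta,\qquad|(Bw)_i|\le C\Gamma.$$

We have $|w_e|\le2\delta$, $\mathbb Ew_e^2\le16M\delta^3$ and $|\mathbb Ew_e|\le6\Lambda\delta^3$. By Chernoff, Bernstein and (6), $\eta_S$ is typical with probability at least $1-n^{-10}$.

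For typical $\eta_S$, we construct $\psi=\psi(\eta_S)$ supported on $H'$ with $T\psi=Tw$. Choose $\psi_{e_0}=\pm(Bw)_i$ so that $\chi=Tw-\psi_{e_0}\mathbf a_{e_0}$ has zero $i$th entry. Then $\chi\in U$ and

$$\|\chi\|_2\le2(\|w\|_2+|\psi_{e_0}|)\le C\Gamma.$$

Set $\psi_e=\mathbf a_e^TA_H^+\chi$ for $e\in H$. This gives $T\psi=Tw$, and (8) yields

$$\sum_{e\in H}\psi_e^2=\chi^TA_H^+\chi\le C\delta^2\log n,\qquad\max_{e\in H}|\psi_e|\le\frac{C\Gamma}{n\delta}\le\delta n^{-1/11}.\tag{9}$$

Also $|\psi_{e_0}|\le2n\delta$.

For $\zeta$ supported on $H'$, define the run

$$Y(\eta_S,\zeta)=y(\eta^\circ,\zeta-w).$$

An auxiliary run depends on its second argument only through its image under $T$. So if the actual run is regular and $\eta_S$ is typical, (7) and Lemma C.1 give, up to step $k$,

$$y(\eta,0)=y(\eta^\circ,\xi)=Y(\eta_S,\xi+\psi).\tag{10}$$

**Step 3: concentration for fixed $\zeta$.** Fix $\lambda\ge16M^2$. Let $\mathcal F$ be the set of pairs $(\eta_S,\zeta)$ for which $\eta_S$ is typical, $Y$ is regular up to $k$, and

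$$\Big|\sum_{e\in S:\ \eta_e\in W_e^k}(\mathbf b_e)_i\big(\eta_e-(\nabla Y^k)_e\big)\Big|>\lambda\Gamma.$$

Here the windows are those of $Y$. We claim that for every fixed $\zeta$,

$$\Pr_{\eta_S}\big((\eta_S,\zeta)\in\mathcal F\big)\le2n^{-\lambda^2/(64M)}.\tag{11}$$

Fix $A\subseteq S$ and the values $\eta_{S\setminus A}$. Let $\Omega$ be the set of $\eta_A$ for which $Y$ is regular and the edges of $S$ retained at step $k$ are exactly $A$. By typicality and (7), only sets with $|A|\le8Mn\delta$ matter.

Take $\eta_A\in\Omega$ and move it by $v$ within the box $\prod_{e\in A}W_e^k$. By (7), both $\eta^\circ$ and $w$ change by $v$. Lemma C.1 shows that $Y$ is unchanged up to step $k$. Hence every point of this box belongs to $\Omega$ and determines the same box. It follows that $\Omega$ is a countable disjoint union of open boxes, on each of which the run is constant.

Conditional on one box, the entries of $\eta_A$ are independent, with density $f$ restricted to their windows and normalized. Each residual lies in $(-\delta,\delta)$ and has mean at most $M\Lambda\delta^2$ in absolute value. By (6), the mean of the sum is at most $8M^2\Gamma\le\lambda\Gamma/2$ in absolute value. Hoeffding's inequality bounds the conditional failure probability by

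$$2\exp\Big(-\frac{(\lambda\Gamma/2)^2}{2\cdot8Mn\delta\cdot\delta^2}\Big)=2n^{-\lambda^2/(64M)}.$$

Sum over the boxes, integrate over $\eta_{S\setminus A}$, and sum over $A$. The events for different $A$ are disjoint, so this proves (11).

**Step 4: change of measure.** Let $P_*$ be the product law with density $g^\delta$ on each edge of $H$ and the uniform law on $(-3n\delta,3n\delta)$ on $e_0$. It does not depend on $\eta_S$.

Fix a typical $\eta_S$. Let $\mathcal I$ be the event that $|\xi_e|<\delta/2-2|\psi_e|$ for all $e\in H$. On this event put

$$Z=\prod_{e\in H}\frac{g^\delta(\xi_e)}{g^\delta(\xi_e+\psi_e)}.$$

Lemma C.2 and (9) give

$$\Pr(\mathcal I^c)\le Cn^{2-151/11},\qquad\mathbb E[Z\mathbf 1_{\mathcal I}]\le\prod_{e\in H}(1+C\psi_e^2/\delta^2)\le n^{C_4},$$

where $C_4=C_4(M)$. By Markov's inequality, $\mathcal I$ holds and $Z\le n^{C_4+11}$ except with probability $n^{-10}$. At every such $\xi$, its density is at most $6M^2n^{C_4+12}$ times the density of $P_*$ at $\xi+\psi$. Thus, for every Borel set $D$,

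$$\Pr(\xi+\psi\in D\mid\eta_S)\le6M^2n^{C_4+12}P_*(D)+n^{-10}.$$

Apply this to the section of $\mathcal F$ at $\eta_S$ and average. Fubini's theorem and (11) give

$$\Pr\big((\eta_S,\xi+\psi)\in\mathcal F\big)\le12M^2n^{C_4+12-\lambda^2/(64M)}+n^{-10}.$$

The constant $C_4$ does not depend on $\lambda$, so a large $\lambda=\lambda(M)$ makes this at most $2n^{-10}$.

Finally, $e_0$ contributes at most $\delta$ to $|R_i^{(k)}|$. By (10), a regular run with typical $\eta_S$ and $|R_i^{(k)}|>\lambda\Gamma+\delta$ has $(\eta_S,\xi+\psi)\in\mathcal F$. Adding the exceptional probabilities gives the required $n^{-8}$. ∎

### C.2 Proof of Proposition 3.1

We use a norm that is equivalent to the maximum norm but in which random Laplacians concentrate. Put

$$K=1200^5,\qquad q=\frac{\log n}{\log K},\qquad|x|_q=n^{-1/q}\|x\|_q.$$

Then $|x|_q\le\|x\|_\infty\le K|x|_q$.

Let $L$ be the Laplacian of $G(n,\pi)$, where $d=n\pi\ge n^{1/4}$. With probability at least $1-n^{-10}$, matrix Bernstein gives $\|L-dJ\|_2\le C\sqrt{d\log n}\le dn^{-1/10}$, and Chernoff gives $\|L-dJ\|_\infty\le6d$. By Riesz–Thorin,

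$$\|L-dJ\|_q\le6dn^{-1/(5q)}=d/200.\tag{12}$$

Choose the constants

$$\beta=\frac1{1600M^2},\qquad\varepsilon_0=\frac\beta{2K},\qquad\theta=\frac{\varepsilon_0}{160M}.$$

Let $\bar G_k$ consist of the inliers and the outliers with $|\eta_e|<\delta_k$. It is a random graph $G(n,\pi_k)$ with $p+\delta_k/M\le\pi_k\le p+2M\delta_k$. Put $d_k=n\pi_k$, $r_k=p/\pi_k$ and $m_k=\min(p,\delta_k)$. Then

$$\frac{m_k}{3M}\le r_k\delta_k\le Mm_k.\tag{13}$$

Assumption (A) forces $\delta_0\le M/4$, so fewer than $n$ indices have $\delta_k\ge n^{-10}$. Union bounds therefore show that the following hold simultaneously w.h.p.

1. Bound (12) holds for the inlier graph and for every $\bar G_k$ with $\delta_k\ge n^{-10}$.
2. For these $k$, the outliers with $\big||\eta_e|-\delta_k\big|\le\beta\delta_k$ have maximum degree at most $8M^2\beta d_k$.
3. The outliers with $|\eta_e|<2\min(\theta p,\delta_0)$ have maximum degree at most $8M\theta np$.
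4. No outlier has $|\eta_e|<2\min(n^{-10},\delta_0)$.
5. $\|B_{\rm in}\eta\|_\infty\le C\sigma\sqrt{np\log n}$.
6. The event in Lemma 3.1 does not occur for any $k$ with $\delta_k\ge\theta p$.

Items 2 and 3 follow from Chernoff, item 4 from $f\le M$, and item 5 from Bernstein.

We prove by induction that the run is regular up to $k$ and that $|x^{(k)}|_q\le\varepsilon_0\delta_k$. This bound implies

$$\|\nabla x^{(k)}\|_\infty\le\beta\delta_k,\qquad\|x^{(k)}\|_\infty\le\delta_k/8.$$

The case $k=0$ holds when the constant in the proposition is at least $1/\varepsilon_0$. Assume the claim at $k$, with $\delta_k\ge2\sigma$.

**The truncated Laplacian.** Every inlier is retained. If $\delta_k\ge n^{-10}$, then $G_k$ and $\bar G_k$ differ only on the edges in item 2, so $\|L_{G_k}-L_{\bar G_k}\|_q\le16M^2\beta d_k=d_k/100$. If $\delta_k<n^{-10}$, item 4 shows that $G_k$ is the inlier graph, and $d_k=np+O(n^{-9})$. In both cases,

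$$\|L_{G_k}-d_kJ\|_q\le d_k/50.$$

Hence $G_k$ is connected. On centered vectors, the Neumann series and item 1 give

$$\|L_{G_k}^+-I/d_k\|_q\le\frac1{49d_k},\qquad\|L_{G_k}^+L_{\rm in}-r_kI\|_q\le\frac{r_k}{20}.\tag{14}$$

**The noise.** If $\delta_k\ge\theta p$, item 6 and $np^2\ge C\delta_0\log n$ give $\|R^{(k)}\|_\infty\le\varepsilon_0np\delta_k/20$ for large $C$. If $\delta_k<\theta p$, item 3 gives the same bound, because every retained residual is at most $\delta_k$. With item 5,

$$\|B_{\rm in}\eta+R^{(k)}\|_\infty\le\varepsilon_0np\delta_k/10.\tag{15}$$

**Contraction.** The normal equations read

$$L_{G_k}(x^{(k+1)}-x^{(k)})=-L_{\rm in}x^{(k)}+B_{\rm in}\eta+R^{(k)}.$$

By (14) and (15),

$$x^{(k+1)}=(1-r_k)x^{(k)}+u_k,\qquad|u_k|_q\le\varepsilon_0r_k\delta_k/4.$$

Using (13), we obtain

$$|x^{(k+1)}|_q\le\varepsilon_0\big(\delta_k-\tfrac34r_k\delta_k\big)\le\varepsilon_0\delta_{k+1}.$$

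**Nesting.** The same identity gives

$$\|\nabla(x^{(k+1)}-x^{(k)})\|_\infty\le2K\cdot\tfrac54\varepsilon_0r_k\delta_k\le2\beta Mm_k\le\delta_k-\delta_{k+1}.$$

Thus $W_e^{k+1}\subseteq W_e^k$ for every $e$. The run is regular up to $k+1$, which completes the induction. ∎

### C.3 Proof of Theorem 3.2

**Part (a).** The least squares start is a function of $Tt$. Choose $M$ from a fixed neighborhood of zero. Since $\delta_0\to0$ and $n\delta_0^3\to0$, Assumption (A) holds for large $n$.

Take $\kappa=1/(4M)$. For large $C_1$, Proposition 2.1(a) supplies the initial accuracy required by Proposition 3.1. For large $C_2$,

$$np^2\ge C_2^2\,n^{-1/2}\log^{3/2}n\ge C\delta_0\log n.$$

So Proposition 3.1 applies.

**Part (b).** Combine Proposition 2.1(b), taking $\alpha=1$, with the following lemma.

**Lemma C.3.** *Suppose $Q$ has density at most $M$ on $[-2\delta_0,2\delta_0]$, and $p\ge C(\delta_0+\log n/n)\log n$ for a large $C=C(M)$. W.h.p., the schedule $\delta_{k+1}=\delta_k/2$ succeeds from every start with $\|x^{(0)}\|_\infty\le\delta_0/8$.*

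*Proof.* Let $G$ consist of the inliers, regarded as good, and the outliers with $|\eta_e|<2\delta_0$, regarded as bad. By matrix and scalar Chernoff, w.h.p. its Laplacian has spectral gap $\lambda_2\ge np/2$, and $d_{\rm bad}\le C(n\delta_0+\log n)$.

Since $e^{-sL_G}$ is a stochastic matrix,

$$\|L_G^+\|_\infty\le\int_0^\infty\Big\|e^{-sL_G}-\frac{\mathbf 1\mathbf 1^T}n\Big\|_\infty ds\le\int_0^\infty\min(2,\sqrt n\,e^{-s\lambda_2})\,ds\le\frac{\log n+1}{\lambda_2}.$$

Consequently $h\le\|L_G^+\|_\infty d_{\rm bad}\le1/64$.

Given $G$ and the edge labels, each entry of $L_G^+B_{\rm good}\eta$ is a linear form in independent centered errors. Its squared coefficients sum to at most $1/\lambda_2$. Hoeffding's inequality gives $\omega\le C\sigma\sqrt{\log n/(np)}\le\sigma/16$ w.h.p.

If $\|x^{(k)}\|_\infty\le\delta_k/8$ and $\delta_k\ge2\sigma$, no edge outside $G$ is retained. Lemma B.1 then shows that $G_k$ is connected and

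$$\|x^{(k+1)}\|_\infty\le\sigma/16+\delta_k/32\le\delta_{k+1}/8.$$

Induction proves the lemma and the theorem. ∎

### C.4 Proof of Theorem 3.3

We take $a+b=1$; other values change only constants.

**Part (a).** Choose $\theta\in(0,1/2)$ with $\theta\log(e/\theta)\le\alpha$. Then choose $\gamma\le\alpha/7$ so small that $(12e\gamma/\theta)^{\theta/2}\le e^{-2}$.

If the algorithm stops in step 1, Proposition 2.1(b) gives error at most $C\sigma/c_3$. Assume from now on that $\sigma\le c_3\log n/n$.

*Step 2 locates most nodes.* We claim that w.h.p. at least $(1-6\gamma)n$ entries of $x^{(1)}$ lie in an interval of length $C_5\sigma$, where $C_5=C_5(\varepsilon)$. For $\sigma\ge1/n$, this follows from Proposition 2.1(b).

Suppose $\sigma<1/n$. All inliers of $E_2$ between nodes in the core of $x^{(0)}$ are retained, because their residuals are $O(1/n)$. The following also hold w.h.p.

- Any two disjoint sets of at least $\gamma n$ nodes are joined by at least $\alpha\gamma^2pn^2/2$ inliers of $E_2$. This follows from Chernoff and a union bound, since $np\to\infty$.
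- There are at most $pn^2$ inliers in total.
- There are $o(pn^2)$ retained outliers. Given step 1, each outlier of $E_2$ is retained with probability at most $2\sqrt{\log n}/n=o(p)$, so Markov's inequality applies.

Let $q_-$ and $q_+$ be the $\lceil3\gamma n\rceil$th smallest and largest entries of $x^{(1)}$, and put $D=q_+-q_-$. Let $y$ be $x^{(1)}$ clipped to $[q_-,q_+]$, and let $z=x^{(1)}-y$. Both $y_i$ and $z_i$ are nondecreasing functions of $x_i^{(1)}$. Hence $|\nabla x^{(1)}|=|\nabla y|+|\nabla z|$ on every edge.

Replacing $x^{(1)}$ by $z$ lowers the cost of each inlier by at least $|(\nabla y)_e|-2\sigma$. It raises the cost of each outlier by at most $D$. The top and bottom $\lceil3\gamma n\rceil$ nodes each include at least $\gamma n$ core nodes, and edges between these two sets have $|(\nabla y)_e|=D$. Optimality of $x^{(1)}$ therefore gives

$$D\,\alpha\gamma^2pn^2/2\le2\sigma pn^2+D\cdot o(pn^2).$$

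Thus $D\le5\sigma/(\alpha\gamma^2)$, which proves the claim.

*Step 3 locates all nodes.* Set $C_3=C_5+2$. Condition on the partition and on the data in $E_1\cup E_2$. Call the nodes in the claim *accurate*. Call a vote *reliable* if it comes from an accurate node along an inlier edge. All reliable votes, for all nodes, lie in one interval $I$ of length $C_3\sigma$.

W.h.p., every node has at least $(1-2\alpha-6\gamma-o(1))n\ge(1-3\alpha)n$ accurate neighbors in $E_3$. For a fixed node we have three estimates.

First, by Chernoff, the probability of at most $\theta np$ reliable votes is at most

$$\exp\big(-np\,(1-3\alpha-\theta\log(e/\theta))\big)\le n^{-(1+\varepsilon)(1-0.4\varepsilon)}\le n^{-1-\varepsilon/5}.$$

Second, the probability of at least $\theta np/2$ inlier votes from inaccurate nodes is at most $(12e\gamma/\theta)^{\theta np/2}\le n^{-2}$.

Third, given the labels, the outlier votes are independent with densities at most $1$. Put $m=\lceil\theta np/2\rceil$. By choosing the leftmost vote, the probability that some interval of length $C_3\sigma$ contains $m$ of them is at most

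$$n\binom n{m-1}(C_3\sigma)^{m-1}\le n\Big(\frac{eC_3c_3\log n}{m-1}\Big)^{m-1}.$$

Since $m-1\ge(\theta/3)\log n$, this is at most $n^{-2}$ for small $c_3=c_3(\varepsilon)$.

By a union bound, w.h.p. none of these events occurs at any node. Each winning interval then has more than $\theta np$ votes, of which fewer than $\theta np$ are unreliable. It therefore meets $I$. All midpoints lie in an interval of length $2C_3\sigma$, and centering gives $\|\hat x\|_\infty\le2C_3\sigma$.

**Part (b).** For $p\le(1-\varepsilon)\log n/n$, the inlier graph $G(n,p)$ has an isolated node w.h.p., by the classical Erdős–Rényi threshold. Let $i$ be the first such node. Reveal to the estimator all edge labels and all uncentered true coordinates except the $i$th.

The posterior law of that coordinate is uniform on an interval $I$, the intersection of $[0,1]$ with the constraints from its $n-1$ outliers. The distance from the true coordinate to the right endpoint of $I$ is the minimum of $n$ independent $U[0,1]$ variables. Hence $\Pr(|I|\le u/n)\le u$ for every $u>0$.

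An estimate with error at most $r_n$ locates this coordinate to within $2r_n$, by comparison with any revealed node. Its success probability is therefore at most

$$o(1)+u+4nr_n/u.$$

Let $n\to\infty$ and then $u\to0$. ∎
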